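\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\xe}{\mathbf{x}_{\mathrm{est}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bmask}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Recovery Guarantee for Near-field Ptychographic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

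\begin{document}
\maketitle

\begin{abstract}
In near-field ptychography, a sample is reconstructed from intensities recorded a short distance behind it while a localized probe moves across it. Iwen, Perlmutter, and Roach gave an error bound, linear in the dimension, for an algorithm which solves a lifted linear system and then performs weighted angular synchronization. We give a short, self-contained proof of this guarantee. The main step is to scale the synchronizing eigenvector so that its largest entry has modulus one, and then to follow a path from that entry to each of the others. No spectral gap estimate is needed.

The argument gives a scale-invariant bound for all samples and all noise levels. The original inequality follows, with an absolute constant, for all samples whose amplitude exceeds an arbitrarily small prescribed threshold. An example shows that no fixed measurement design allows this threshold to be zero.
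\end{abstract}

\section{Introduction}

\emph{Phase retrieval} asks for a vector $\bx\in\C^d$, up to a global phase, given only the magnitudes of some linear measurements of it. In ptychography, these measurements come from lighting overlapping patches of a sample. Far-field ptychography models the passage of light to the detector by a Fourier transform, and its recovery theory is well developed (see, e.g., \cite{IVW,IPSV,Preskitt}). Near-Field Ptychography (NFP) models it by convolution with a Point Spread Function (PSF).

We work in the discrete NFP model of Iwen, Perlmutter, and Roach \cite{IPR}. Let $\delta\geq 2$, and suppose that $q:=2\delta-1$ divides $d$.\footnote{The condition $\delta\ge2$ is implicit in \cite{IPR}. For $\delta=1$ the measurements do not depend on the phases of $\bx$.} Given a PSF $\bp\in\C^d$ and a mask $\bmask\in\C^d$ supported in $[\delta]_0:=\{0,\dots,\delta-1\}$, one observes
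\begin{equation}\label{eq:data}
Y_{k,\ell}=\lvert(\bp*(S_k\bmask\circ\bx))_\ell\rvert^2+N_{k,\ell},\qquad (k,\ell)\in[d]_0\times[q]_0,
\end{equation}
where $\bN$ is an arbitrary real noise matrix. Table~\ref{tab} collects the notation.

\subsection{Results, Contributions, and Contents}

The main theorem of \cite{IPR} states that there are $\bp$ and $\bmask$ for which the output $\xe$ of NFP-BlockPR (Algorithm~\ref{alg} below) satisfies
\begin{equation}\label{eq:IPR}
\min_{\phi}\|\xe-e^{\ii\phi}\bx\|_2\leq C\bigg(\|\bx\|_\infty\frac{d\sqrt{\delta}\sqrt{M^2+M^3}}{\mu^2}\|\bN\|_F+\sqrt{d\delta\|\bN\|_F}\bigg).
\end{equation}
Here $C$ is an absolute constant, and throughout the paper
\[
M:=\|\xe\|_\infty,\qquad \mu:=\lvert\xe\rvert_{\min}.
\]
Bounds with $\mu$ in the denominator are void when $\mu=0$. We prove the result in the following form, where $\lambda$ is the intensity $|p_n|^2$ of the PSF. The choice $\lambda=1$ gives the PSF and mask used in \cite{IPR}.

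\begin{theorem}[Recovery from NFP Measurements]\label{thm:main}
Let $\lambda\geq1$, and let $\bp$ and $\bmask$ be as in \eqref{eq:pair}. Apply Algorithm~\ref{alg} to the measurements \eqref{eq:data}.
\begin{enumerate}
\item[(i)] For every $\bx\in\C^d$ and every $\bN$,
\begin{equation}\label{eq:new}
\min_{\phi}\|\xe-e^{\ii\phi}\bx\|_2\leq 480\,\|\bx\|_2\frac{\sqrt{d\delta}}{\mu^2}\cdot\frac{\|\bN\|_F}{\lambda}+6\,d^{1/4}\sqrt{\frac{\delta\|\bN\|_F}{\lambda}}.
\end{equation}
\item[(ii)] For every $\bx$ with $\|\bx\|_\infty\geq1/\lambda$ and every $\bN$, inequality \eqref{eq:IPR} holds with $C=960$.
\end{enumerate}
\end{theorem}

The order of the quantifiers in \cite{IPR} matters. If the sample is fixed before $\bp$ and $\bmask$ are chosen, then Theorem~\ref{thm:main} gives \eqref{eq:IPR} in full: take $\lambda=\max\{1,1/\|\bx\|_\infty\}$, or use (i) if $\bx=\mathbf 0$. If one pair must serve all samples, then \eqref{eq:IPR} is false, whatever the pair, as soon as $d>q$ (Proposition~\ref{prop}). The obstruction is the factor $\sqrt{M^2+M^3}$, which is too small for faint samples. Part (i) is the corrected uniform statement. It removes that factor, and it also lowers $\sqrt d$ to $d^{1/4}$ in the last term.

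The only earlier argument for \eqref{eq:IPR} that we know of is the one in \cite{IPR}. It takes its conditioning and magnitude estimates from \cite{IVW}. For the phases, it uses a synchronization theorem of Filbir, Krahmer, and Melnyk \cite{FKM}, which involves a tightness penalty and a weighted spectral gap, and it then estimates that gap by comparing graph Laplacians. Our contribution is to replace this whole analysis of the phases by one entrywise estimate, Lemma~\ref{lem:phase}. We also verify the conditioning and magnitude estimates directly, so no result from these papers is assumed.

Section~\ref{sec:prelim} describes lifting and synchronization, and Section~\ref{sec:lift} inverts the lifted system. Theorem~\ref{thm:main} is proved in Section~\ref{sec:error}, and Section~\ref{sec:conc} concludes. The counterexample, which the proof does not use, is in Appendix~\ref{app}.

\section{Preliminaries: Lifting of Local Measurements}\label{sec:prelim}

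\begin{table}[ht]
\centering
\caption{Notation. Indices of vectors in $\C^d$ and of $d\times d$ matrices are taken modulo $d$.}\label{tab}
\medskip
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Notation} & \textbf{Definition}\\
\midrule
$S_k\bx$ & $(S_k\bx)_n=x_{n+k}$\\
$\bx*\bz$ & $(\bx*\bz)_\ell=\sum_{n\in[d]_0}x_{\ell-n}z_n$\\
$\bx\circ\bz$, $|\bx|$ & entrywise product and entrywise modulus\\
$|\bx|_{\min}$ & $\min_n|x_n|$\\
$\sgn(\bx)$ & entrywise $x_n/|x_n|$, with $\sgn(0)=1$\\
\bottomrule
\end{tabular}
\end{table}

The BlockPR method of Iwen, Viswanathan, and Wang \cite{IVW} regards local intensities as linear functions of a band of $\bx\bx^*$. Let $\cB$ be the $dq$-dimensional space of matrices $\bZ\in\C^{d\times d}$ with $Z_{i,j}=0$ whenever the cyclic distance between $i$ and $j$ is at least $\delta$. Let $\bX\in\cB$ agree with $\bx\bx^*$ on this band. Since
\[
(\bp*(S_k\bmask\circ\bx))_\ell=\sum_{j\in[\delta]_0}p_{k+\ell-j}\,m_j\,x_{j-k},
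\]
we have $\bY=\cA(\bX)+\bN$, where $\cA:\cB\to\C^{d\times q}$ is the linear map
\begin{equation}\label{eq:A}
\cA(\bZ)_{k,\ell}:=\sum_{i,j\in[\delta]_0}p_{k+\ell-i}\,m_i\,\overline{p_{k+\ell-j}\,m_j}\;Z_{i-k,j-k}.
\end{equation}
When $\cA$ is invertible, one estimates $\bX$ by $\hX:=\cA^{-1}(\bY)$. This matrix is Hermitian, because $\cA(\bZ^*)=\overline{\cA(\bZ)}$ and $\bY$ is real.

\subsection{Weighted Angular Synchronization}

Let $G$ be the graph on $[d]_0$ whose edge set $E$ consists of the pairs $i<j$ at cyclic distance less than $\delta$. Any two vertices are at cyclic distance at most $d/2$, and one edge can cover any distance up to $\delta-1\geq\delta/2$. The diameter $\Delta$ of $G$ therefore satisfies
\begin{equation}\label{eq:diam}
1\leq\Delta\leq\lceil d/\delta\rceil\leq 2d/\delta.
\end{equation}
For Hermitian $\bZ\in\cB$, define the residual map $R_{\bZ}:\C^d\to\C^E$ by
\begin{equation}\label{eq:R}
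(R_{\bZ}\bz)_{i,j}:=|Z_{i,j}|\,z_i-Z_{i,j}\,z_j.
\end{equation}
Then $\mathbf L:=R_{\hX}^*R_{\hX}$ is the connection Laplacian with weights $|\widehat X_{i,j}|^2$, that is,
\[
\bz^*\mathbf L\bz=\|R_{\hX}\bz\|_2^2=\sum_{(i,j)\in E}|\widehat X_{i,j}|^2\,\lvert z_i-\sgn(\widehat X_{i,j})z_j\rvert^2.
\]
Weighted angular synchronization \cite{Preskitt,FKM}, in the eigenvector form and with the weights used in \cite[Section 4]{IPR}, returns the phases of an eigenvector for the smallest eigenvalue of $\mathbf L$.

\section{One Diagonal at a Time: Inverting the Lifted System}\label{sec:lift}

Put $\omega:=e^{2\pi\ii/q}$, $a:=\max\{4,(\delta-1)/2\}$, and $\rho:=e^{-1/a}$. We use
\begin{equation}\label{eq:pair}
p_n:=\sqrt\lambda\,\omega^{-n^2},\qquad
m_n:=\begin{cases}q^{-1/4}\rho^{n+1}\omega^{n^2},&n\in[\delta]_0,\\0,&\text{otherwise}.\end{cases}
\end{equation}
The formula for $p_n$ is well defined modulo $d$ because $q$ divides $d$. The quadratic phases come from \cite{IPR}. The exponential window and, up to its constant, the next estimate come from \cite{IVW}. The proof uses the standard device of separating the diagonals by a Fourier transform (see, e.g., \cite{BEB}).

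\begin{lemma}\label{lem:lift}
For the pair \eqref{eq:pair}, every $\bZ\in\cB$ satisfies $\|\cA(\bZ)\|_F\geq\frac{\lambda}{32\delta}\|\bZ\|_F$. Consequently, $\cA$ is invertible and $\|\hX-\bX\|_F\leq32\delta\|\bN\|_F/\lambda$.
\end{lemma}

\begin{proof}
For $|r|<\delta$, let $\bz^{(r)}\in\C^d$ be the $r$th cyclic diagonal of $\bZ$. Its $n$th entry is $Z_{n+r,n}$ if $r\geq0$, and $Z_{n,n-r}$ if $r<0$. Insert \eqref{eq:pair} into \eqref{eq:A}, and index the terms by $r=i-j$ and $n=\min\{i,j\}$. This gives
\[
\cA(\bZ)_{k,\ell}=\frac{\lambda}{\sqrt q}\sum_{|r|<\delta}\omega^{2(k+\ell)r}\,(T_r\bz^{(r)})_{-k},
\qquad T_r:=\rho^{|r|+2}\sum_{n=0}^{\delta-|r|-1}(\rho^2S_1)^n.
\]
As $q$ is odd, the $q$ frequencies $2r$ are distinct modulo $q$. Parseval's identity in $\ell$ thus yields $\|\cA(\bZ)\|_F^2=\lambda^2\sum_r\|T_r\bz^{(r)}\|_2^2$. The geometric sum telescopes:
\[
(I-\rho^2S_1)T_r=\rho^{|r|+2}\big(I-(\rho^2S_1)^{\delta-|r|}\big).
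\]
Since $S_1$ is unitary, it follows that $2\|T_r\bz\|_2\geq\rho^{\delta+1}(1-\rho^2)\|\bz\|_2$ for all $\bz$. Finally, $(\delta+2)/a\leq11/4$ and $a\leq2\delta$, so
\[
\tfrac12\rho^{\delta+1}(1-\rho^2)=\rho^{\delta+2}\sinh(1/a)\geq\frac{e^{-11/4}}{2\delta}\geq\frac1{32\delta}.
\]
This proves the first claim. The others follow because $\dim\cB=dq$ and $\cA(\hX-\bX)=\bN$.
\end{proof}

All steps of the algorithm of \cite{IPR} are now well defined.

\begin{algorithm}[H]
\caption{NFP-BlockPR \cite{IPR}}\label{alg}
\begin{algorithmic}
\Require A PSF $\bp$ and mask $\bmask$ with $\cA$ invertible, and measurements $\bY$.
\Ensure An estimate $\xe$ of $\bx$ up to a global phase.
\State 1) Compute $\hX=\cA^{-1}(\bY)$.
\State 2) Find any eigenvector $\bv$ of $\mathbf L=R_{\hX}^*R_{\hX}$ for its smallest eigenvalue.
\State 3) Set $(\xe)_j=|\widehat X_{j,j}|^{1/2}\sgn(v_j)$ for $j\in[d]_0$.
\end{algorithmic}
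\end{algorithm}

\section{Error Analysis for Algorithm~\ref{alg}}\label{sec:error}

Write $\varepsilon:=\|\hX-\bX\|_F$. We first bound the phase error. As in \cite{FKM}, we compare the residual of $\bv$ with that of the true phases, and lose a factor of two when passing to $\sgn(\bv)$. There, $\bv$ is scaled to have $\|\bv\|_2^2=d$, and $\|\bv\|_\infty$ remains in the bound as the tightness penalty. We instead scale $\bv$ by its largest entry and walk outward from that entry. This device is borrowed from the classical proof of the diameter bound for Laplacian eigenvalues \cite[Lemma 1.9]{Chung}. Summing phase errors along paths also underlies the greedy method of \cite{IVW}.

\begin{lemma}\label{lem:phase}
Let $\hX\in\cB$ be any Hermitian matrix, and let $\bv$ be as in step 2 of Algorithm~\ref{alg}. Then there is a $\phi$ such that
\[
|\bx|_{\min}^2\,\|\sgn(\bv)-e^{\ii\phi}\sgn(\bx)\|_\infty\leq8\sqrt\Delta\,\varepsilon.
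\]
\end{lemma}

\begin{proof}
Multiply $\bv$ by a positive number so that $\|\bv\|_\infty=1$, and pick $k$ with $|v_k|=1$. Choose $\phi$ so that $\bw:=e^{\ii\phi}\sgn(\bx)$ has $w_k=v_k$. On each edge we have $X_{i,j}=|x_i||x_j|w_i\overline{w_j}$. Hence, for all $\bz\in\C^d$, definition \eqref{eq:R} gives
\begin{equation}\label{eq:two}
|(R_{\bX}\bz)_{i,j}|=|x_i||x_j|\,|\overline{w_i}z_i-\overline{w_j}z_j|,
\qquad
\|R_{\hX}\bz-R_{\bX}\bz\|_2\leq2\varepsilon\|\bz\|_\infty.
\end{equation}
In particular, $R_{\bX}\bw=\mathbf 0$. The vector $\bv$ minimizes $\|R_{\hX}\bz\|_2/\|\bz\|_2$, and our scaling ensures that $\|\bv\|_2\leq\|\bw\|_2$. Therefore
\[
\|R_{\bX}\bv\|_2\leq\|R_{\hX}\bv\|_2+2\varepsilon\leq\|R_{\hX}\bw\|_2+2\varepsilon\leq4\varepsilon.
\]
Now fix a vertex $n$, and let $P$ be a path from $k$ to $n$ with at most $\Delta$ edges. Since $\overline{w_k}v_k=1$, we have $|v_n-w_n|=|\overline{w_n}v_n-\overline{w_k}v_k|$. The triangle inequality, \eqref{eq:two}, and Cauchy--Schwarz give
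\[
|\bx|_{\min}^2\,|v_n-w_n|\leq\sum_{(i,j)\in P}|(R_{\bX}\bv)_{i,j}|\leq4\sqrt\Delta\,\varepsilon.
\]
Finally, $\sgn(v_n)$ is a closest point to $v_n$ on the unit circle, and so $|\sgn(v_n)-w_n|\leq2|v_n-w_n|$.
\end{proof}

It remains to account for the magnitudes.

\begin{proof}[The Proof of Theorem~\ref{thm:main}]
By step 3 of the algorithm, for every $j$,
\begin{equation}\label{eq:mag}
\big(|(\xe)_j|-|x_j|\big)^2\leq\big\lvert|(\xe)_j|^2-|x_j|^2\big\rvert\leq|\widehat X_{j,j}-X_{j,j}|.
\end{equation}
Summing over $j$ and using Cauchy--Schwarz gives $\big\||\xe|-|\bx|\big\|_2^2\leq\sqrt d\,\varepsilon$. At a smallest entry of $\bx$, \eqref{eq:mag} gives $\mu^2\leq|\bx|_{\min}^2+\varepsilon$. Let $\bw=e^{\ii\phi}\sgn(\bx)$ with $\phi$ from Lemma~\ref{lem:phase}. Since $\|\sgn(\bv)-\bw\|_\infty\leq2$, that lemma and \eqref{eq:diam} imply
\[
\mu^2\|\sgn(\bv)-\bw\|_\infty\leq8\sqrt\Delta\,\varepsilon+2\varepsilon\leq15\sqrt{d/\delta}\;\varepsilon.
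\]
From $\xe-e^{\ii\phi}\bx=|\bx|\circ(\sgn(\bv)-\bw)+(|\xe|-|\bx|)\circ\sgn(\bv)$ we conclude that
\[
\|\xe-e^{\ii\phi}\bx\|_2\leq15\,\|\bx\|_2\frac{\sqrt{d/\delta}}{\mu^2}\,\varepsilon+d^{1/4}\sqrt\varepsilon.
\]
Lemma~\ref{lem:lift} gives $\varepsilon\leq32\delta\|\bN\|_F/\lambda$, and (i) follows.

For (ii), suppose first that $M\geq\|\bx\|_\infty/2$. Then $1/\lambda\leq2M\leq2\sqrt{M^2+M^3}$. Together with $\|\bx\|_2\leq\sqrt d\,\|\bx\|_\infty$ and $\lambda\geq1$, this turns \eqref{eq:new} into \eqref{eq:IPR} with $C=960$. If instead $M<\|\bx\|_\infty/2$, then \eqref{eq:mag} at a largest entry of $\bx$ gives $\varepsilon\geq\frac34\|\bx\|_\infty^2$. In this case the last term of \eqref{eq:IPR} suffices, since
\[
\|\xe-\bx\|_2\leq\tfrac32\sqrt d\,\|\bx\|_\infty\leq\sqrt{3d\varepsilon}\leq10\sqrt{d\delta\|\bN\|_F}.\qedhere
\]
\end{proof}

\begin{remark}
The PSF and mask enter only through the bound on $\varepsilon$. Thus \eqref{eq:new} holds for any pair with $\cA$ invertible, once $\lambda$ is replaced by $32\delta\,\sigma_{\min}(\cA)$. We also never assume that $\hX$ is the band of a rank-one matrix, which in general it is not when noise is present.
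\end{remark}

\section{Conclusions and Future Work}\label{sec:conc}

The guarantee for NFP-BlockPR follows from two telescoping sums. One runs along the exponential mask and inverts the lifted system. The other runs along a path in the overlap graph and controls every phase. The second argument uses nothing about $G$ except its diameter, so it applies to any connected overlap graph. It also uses only one path to each vertex. Averaging over many paths may improve the dependence on $\delta$, and it would be interesting to determine the optimal dependence.

\appendix
\section{Necessity of an Amplitude Threshold}\label{app}

We show that the lower bound on $\|\bx\|_\infty$ in Theorem~\ref{thm:main}(ii) cannot be dropped. The example is a rescaled variant of the sign-flip construction of Iwen, Merhi, and Perlmutter \cite{IMP}.

\begin{proposition}\label{prop}
Let $d>q$. Fix any PSF $\bp$ and any mask $\bmask$ supported in $[\delta]_0$ for which Algorithm~\ref{alg} is defined. There is no constant $C$, even one depending on $d$, $\delta$, $\bp$, and $\bmask$, such that \eqref{eq:IPR} holds for all $\bx$ and $\bN$.
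\end{proposition}

\begin{proof}
For $0<t<1$, define $\bx^\pm$ by $x_0^\pm=t^2$, $x_\delta^\pm=\pm t^2$, and $x_n^\pm=t^3$ otherwise. Let $\bX^\pm\in\cB$ be the corresponding banded matrices. As $d\geq2\delta$, the position $(0,\delta)$ lies outside the band, so every nonzero entry of $\bX^+-\bX^-$ equals $2t^5$.

Take $\bx=\bx^-$ and $\bN=\cA(\bX^+-\bX^-)$. Then $\bN$ is real, $\|\bN\|_F=O(t^5)$ as $t\to0$, and $\hX=\bX^+$. Lemma~\ref{lem:phase}, applied to $\bx^+$ with $\varepsilon=0$, shows that $\xe$ equals $\bx^+$ up to a global phase. Hence $M=t^2$ and $\mu=t^3$, and the right side of \eqref{eq:IPR} is $O(t^3+t^{5/2})$. However, the entries $0$ and $\delta$ alone give, for every $\phi$,
\[
\|\bx^+-e^{\ii\phi}\bx^-\|_2^2\geq t^4\big(|1-e^{\ii\phi}|^2+|1+e^{\ii\phi}|^2\big)=4t^4.
\]
The left side of \eqref{eq:IPR} is therefore at least $2t^2$, and the inequality fails for small $t$.
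\end{proof}

\begin{remark}
The failure can be traced to the proof of \cite[Lemma 6]{IPR}. The weights $|\widehat X_{i,j}|^2$ scale as the fourth power of the sample, but they are bounded there by second powers.
\end{remark}

\end{document}
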